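# The Predictive Learning Index Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every stage a decision maker names one state of a stationary finite Markov chain and is told whether she was right. At the last stage she takes a decision. Shaiderman and Solan proved that her value converges geometrically as the horizon grows, and asked when it reaches its limit after finitely many stages. We show that no algorithm can tell. For every sufficiently large number of states and every rational utility without a dominant decision, finiteness of their predictive learning index is undecidable, already for strictly positive rational chains arbitrarily close to an i.i.d. chain. The reason is that optimal search can simulate any counter program, one instruction per stage.

For the matching utility we also prove their conjecture that a homothetic chain on $k$ states has index at most $k$, and show that for large $k$ the index is infinite on a nonempty open set of chains. Finally, finiteness for a matrix $M$ neither implies nor follows from finiteness for $M^2$.

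**Subject Classification:** Decision analysis: Theory. Dynamic programming: Markov/Finite State.

## 1. Introduction

How early should one start collecting information for a decision that is due on a fixed date? A unit that has to locate a submarine on that date may search one sector on each of the preceding days. In a stationary environment an earlier start never hurts, but from some point on it may stop helping.

Shaiderman and Solan [9] call the first horizon at which this happens the *predictive learning index*. They show that it can be finite or infinite, and ask for conditions on the chain that make it finite. We prove that the finite case has no effective characterization, and we settle their conjecture and their two other questions about the index.

**The model.** Let $(X_j)_{j\ge1}$ be a Markov chain on $K=\{1,\dots,k\}$, $k\ge 2$, with transition matrix $M$ and prior $q$. At stage $j$ the decision maker chooses $\xi_j\in K$, using her past observations, and learns whether $X_j=\xi_j$ (a *hit*) or not (a *miss*). Given a utility $u:K\times K\to[0,1]$, the value of the $n$-stage problem is
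$$v_n(q)=\max E\,[u(X_n,\xi_n)],$$
where the maximum is over her strategies. We call $\xi_1,\dots,\xi_{n-1}$ *queries* and $\xi_n$ the *decision*. The *matching utility* is $u_*(i,\ell)=\mathbf 1\{i=\ell\}$. A decision $\ell$ is *dominant* if $u(i,\ell)\ge u(i,\ell')$ for all $i,\ell'$.

**The object we are interested in.** Let $\pi$ be invariant for $M$. By [9, Theorem 1], $v_n(\pi)$ is non-decreasing and its limit satisfies $v_\infty(\pi)-v_n(\pi)\le(1-1/k)^{n-1}$. The index is
$$i(\pi,M)=\min\{n\ge1: v_n(\pi)=v_\infty(\pi)\},$$
with $\min\emptyset=\infty$. By [9, Theorem 2], it is also the first $n$ with $v_{n+1}(\pi)=v_n(\pi)$. For rational data, therefore, the limit value can be computed to any accuracy, and a finite index can be found by waiting for two equal terms. The issue is whether one can know that the wait will end.

**Main Results.** Theorem 1 turns any counter program and input into a Markov chain whose index is the running time plus two. The number of states needs only to be large relative to the program. The construction works for every rational utility without a dominant decision.

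This gives a dichotomy (Corollary 1). Fix a large $k$ and a rational utility. Either some decision is dominant and the index is always $1$, or finiteness of the index is undecidable. Question 3 of [9] asks for natural sufficient conditions for a finite index. By the dichotomy, no condition that an algorithm can check is also necessary, except for trivial utilities.

Special classes can still be classified. For the matching utility, Theorem 2 solves the homothetic chains exactly, which proves Conjecture 1 of [9]. Theorem 3 treats irreducible chains whose zero pattern satisfies a separation condition, as almost every pattern does for large $k$. Under the matching utility their index is infinite, and it stays infinite under small perturbations. Theorem 4 answers Questions 1 and 2 of [9], on the relation between $M$ and $M^2$, in the negative.

**Managerial Insights.** An approximately sufficient observation window can be read off from the number of states. An exactly sufficient window, when it exists, admits no computable bound, even in an environment that is almost memoryless. When the state moves by occasional redraws from a fixed distribution and the aim is to identify it, $k-1$ observations suffice.

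**Related Literature.** The model belongs to the theory of search for a moving target (Brown [3]; Tierney and Kadane [11]). The closest work is [9], and we know of no other published result on the index.

Undecidability is familiar for probabilistic automata (see Rote [8]) and for partially observable Markov decision processes (Madani, Hanks and Condon [6]). Chatterjee, Lurie, Saona and Ziliotto [4] study a class whose long-run value can be approximated but not computed exactly. In these models the actions select the transition matrices, and the reductions use that freedom. Here there is one matrix, and an action can only test one state.

We borrow two standard ideas. One is the representation of finite-horizon values by payoff vectors (Smallwood and Sondik [10]). The other is the simulation of machines by piecewise affine maps, with unbounded memory stored in the digits of a real number (Koiran, Cosnard and Garzon [5]; Blondel et al. [2]). Balaji et al. [1] use value iteration in controlled, fully observed processes to evaluate programs. The new step here is Proposition 1, which realizes a switched linear system as the optimal search of an uncontrolled chain.

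**Organization of the Paper.** Section 2 states the results. Section 3 develops a recursion for regret vectors, on which all the proofs in Section 4 rest. Section 5 lists open problems. One genericity argument is deferred to the Appendix.

**Notations.** The rows of $M$ are $m_1,\dots,m_k$, and $\Pi$ is the matrix all of whose rows are $\pi$. We write $\pi_{\min}=\min_i\pi_i$ and $\mathbf 1$ for the all-ones vector. For $x\in\mathbb R^K$, $\Sigma x$ is the sum of the coordinates, $\|x\|$ is the maximum norm, and $x^+,x^-\ge0$ are the positive and negative parts. The vector $D_ax$ is $x$ with coordinate $a$ replaced by $0$. Minima of vectors are taken coordinatewise, and $x<y$ means strict inequality in every coordinate. For a matrix, $\|G\|$ is the largest absolute row sum.

## 2. Main Results

### 2.1 Undecidability

A *counter program* consists of instructions $1,\dots,N$ acting on $J\ge1$ counters that hold non-negative integers. Instruction $N$ is "halt". Every other instruction has one of three forms:

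- add $1$ to counter $c$ and go to instruction $q'$;
- subtract $1$ from counter $c$ and go to instruction $q'$;
- go to $q_0$ if counter $c$ is zero, and to $q_1$ otherwise.

We consider only programs that never subtract from an empty counter. On input $s\ge0$ the program starts at instruction $1$, with $s$ in the first counter and $0$ in the others. Let $T(s)\le\infty$ be the number of instructions executed before instruction $N$ is reached. Every recursively enumerable set of non-negative integers equals $\{s:T(s)<\infty\}$ for some program (Minsky [7]).

**Theorem 1.** *Fix a counter program, let $k\ge 6N+2J$, and let $u$ be a rational utility without a dominant decision. There is a rational distribution $\pi$ of full support with the following property.*

*For every $\delta>0$ there are a rational $\varepsilon\in(0,1)$ and strictly positive rational stochastic matrices $M_0,M_1$, both with invariant distribution $\pi$ and entrywise within $\delta$ of $\Pi$, such that for every input $s$ the matrix*
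$$M=(1-2^{-s})M_0+2^{-s}M_1$$
*satisfies:*

*(a) $i(\pi,M)=T(s)+2$.*

*(b) $4\varepsilon^n\le v_{n+1}(\pi)-v_n(\pi)\le5\varepsilon^n$ for $1\le n<T(s)+2$.*

*(c) If $T(s)<\infty$, then every stochastic matrix close enough to $M$ has index $T(s)+2$ at its own invariant distribution.*

For the matching utility, $\pi$ may be any rational distribution of full support whose maximum is attained at exactly two states.

**Corollary 1.** *There is $k_0$ such that, for every $k\ge k_0$ and every rational utility $u$, one of the following holds.*

*(i) Some decision is dominant, and every stationary chain has index $1$.*

*(ii) No algorithm decides, given a strictly positive rational $k\times k$ stochastic matrix, whether its index is finite. Moreover, no computable function of the matrix bounds the index whenever it is finite, and the matrices of finite index do not form a semialgebraic set.*

Part (b) shows why this is consistent with the convergence theorem of [9]: the computation takes place in exponentially small increments. It also shows that the true rate of convergence cannot be computed, since $\limsup_n(v_\infty(\pi)-v_n(\pi))^{1/n}$ is $0$ if the program halts and $\varepsilon$ otherwise. By part (c), the very large finite indices occur on open sets of chains.

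### 2.2 Homothetic Chains

A chain is *homothetic* if $M=\beta I+(1-\beta)\Pi$ with $\beta\in[0,1]$. States of zero mass are never visited and can be removed, so we order the states with $\pi_1\ge\dots\ge\pi_k>0$. Put $x_0=\mathbf 1$, and for $0\le n<k$ define
$$x_{n+1}(i)=\Big(\beta x_n(i)-(1-\beta)\big(\pi_{n+1}x_n(n+1)-\pi_ix_n(i)\big)^+\Big)^+ .\tag{1}$$

**Theorem 2.** *For a homothetic chain and the matching utility, $i(\pi,M)\le k$. More precisely,*
$$v_{n+1}(\pi)-v_n(\pi)=\pi_{n+1}\,x_n(n+1),\qquad 1\le n<k.$$
*For $n\le k$ it is optimal to query $n,n-1,\dots,2$ and then decide $1$, as long as no hit occurs.*

The bound is attained. If $\pi$ is uniform and $\beta>0$, then $x_n=\beta^n\mathbf 1$ and the index is $k$.

**Example 1.** Let $\pi=(0.4,0.3,0.2,0.1)$ and $\beta=0.36$, which is Example 1 of [9] with the states reordered. Then $x_1(2)=0.296$, $x_2(3)=0.056384$ and $x_3(4)=0$. The increments are $0.0888$, $0.0112768$ and $0$, in agreement with the values found there by computer.

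### 2.3 Robust Infinite Learning

Call $M$ *separating* if for all $a\ne b$ there are at least two states $i$ with $M_{ia}>0=M_{ib}$. The simple random walk on a square toroidal grid of side at least $5$ is an example.

The property depends only on the zero pattern of $M$. By a union bound over $(a,b)$, the fraction of the $2^{k^2}$ patterns for which it fails is at most $k^2(1+k/3)(3/4)^k$.

**Theorem 3.** *Let $\pi$ be an invariant distribution of $M$ with full support.*

*(a) If $M$ is separating, then for every utility $i(\pi,M)\in\{1,2,\infty\}$. The index is finite if and only if some decision is optimal for all but at most one of the distributions $m_1,\dots,m_k$.*

*(b) Let $\eta>0$, and suppose that for all $a\ne b$ at least two states $i$ satisfy $M_{ia}\ge\eta+M_{ib}/\eta$. Then, for the matching utility, $v_{n+1}(\pi)-v_n(\pi)\ge\pi_{\min}\,\eta^n$ for every $n\ge1$.*

If $M$ is separating and $\mu$ is its smallest positive entry, then every stochastic matrix entrywise within $\mu^2/9$ of $M$ satisfies the hypothesis of (b) with $\eta=\mu/3$. Hence, for large $k$, the index for the matching utility is infinite on a nonempty open set of strictly positive chains.

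### 2.4 Observing Every Other Step

**Theorem 4.** *Let $k\ge5$, and let $u$ have no dominant decision. There are strictly positive stochastic matrices $M$ and $M'$, with a common invariant distribution $\pi$, such that*
$$i(\pi,M)=2,\quad i(\pi,M^2)=\infty,\qquad i(\pi,M')=\infty,\quad i(\pi,M'^{\,2})=1 .$$

## 3. A Regret Vector Approach

### 3.1 Plans

Let $U$ be the set of extreme points of the convex hull of the vectors $u(\cdot,\ell)$, $\ell\in K$. Decisions outside $U$ are never needed, and every state remains available as a query.

A *plan* of length $1$ is an element of $U$. A plan of length $n+1$ is a pair $aw$, where $a\in K$ and $w$ is a plan of length $n$. It prescribes the query $a$. After a miss it follows $w$, and after a hit it plays optimally for the prior $m_a$.

Let $g_w(i)$ be the expected utility of plan $w$ given $X_1=i$. Conditioning on the first signal shows, by induction, that
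$$v_n(q)=\max_w\ q\cdot g_w ,$$
the maximum being over plans of length $n$.

### 3.2 Regrets

Put $c_n(i)=v_n(m_i)$, so that $c_n=\max_w Mg_w$. The *regret vector* of a plan $w$ of length $n$ is
$$r_w=c_n-Mg_w\ \ge0 .$$
Its $i$th coordinate is the loss from using $w$ when the previous state is known to be $i$. Let $R_n$ be the set of regret vectors of plans of length $n$.

**Lemma 1.** *For $n\geq1$, with $w$ and $w'$ ranging over plans of length $n$,*
$$r_{aw}=MD_ar_w-\min_{b,w'}MD_br_{w'}.\tag{2}$$
*If $\pi$ is invariant, then*
$$v_{n+1}(\pi)-v_n(\pi)=\min_w\pi\cdot r_w-\min_{a,w}\pi\cdot D_ar_w .\tag{3}$$
*If $\pi$ also has full support, then $i(\pi,M)=\min\{n\ge1:0\in R_n\}$. For the matching utility, (2) also holds for $n=0$, with a single empty plan whose regret vector is $\mathbf 1$.*

*Proof.* We have $g_{aw}(a)=c_n(a)$, and $g_{aw}(i)=(Mg_w)(i)$ for $i\ne a$. That is,
$$g_{aw}=c_n-D_ar_w .$$
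Therefore $c_{n+1}=Mc_n-\min_{b,w'}MD_br_{w'}$, and (2) follows.

The same identity gives $v_{n+1}(\pi)=\pi\cdot c_n-\min_{a,w}\pi\cdot D_ar_w$. Invariance gives $v_n(\pi)=\max_w\pi\cdot Mg_w=\pi\cdot c_n-\min_w\pi\cdot r_w$. This proves (3).

If $0\in R_n$, then the right side of (3) vanishes, and $0\in R_{n+1}$ by (2). If $0\notin R_n$ and $\pi$ has full support, take a minimizer of $\pi\cdot r_w$ and delete one of its positive coordinates. This shows that the right side of (3) is positive.

Finally, for the matching utility $g_\ell=\mathbf 1-D_\ell\mathbf 1$, so the first computation applies with $c_0=\mathbf 1$. ∎

## 4. Proofs

### 4.1 Preliminary Properties

Throughout this subsection $u$ has no dominant decision.

**Lemma 2.** *There is a distribution $\pi$ of full support at which $\alpha\mapsto\pi\cdot\alpha$ has exactly two maximizers in $U$. If $u$ is rational, $\pi$ can be taken rational.*

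The proof is in the Appendix. Fix such a $\pi$, and let $\alpha,\alpha'$ be the two maximizers. Fix $\gamma\in(0,1/20]$ such that $\pi\cdot\alpha''\le\pi\cdot\alpha-\gamma$ for every other $\alpha''\in U$. Put
$$P=\operatorname{diag}(\pi),\qquad d=P(\alpha-\alpha').$$
Then $d\ne0$ and $\Sigma d=0$.

From now on $\pi$ is a column vector in matrix formulas. Call a $k\times k$ matrix $G$ *admissible* if $G\pi=0$ and $\Sigma Gx=0$ for all $x$. For such a $G$, and for $\varepsilon>0$ satisfying
$$\varepsilon\|G\|<\gamma\,\pi_{\min},\tag{4}$$
define
$$M(\varepsilon,G)_{ij}=\pi_j\Big(1+\frac{\varepsilon\,G_{ij}}{\pi_i}\Big).$$
This matrix is strictly positive by (4). Admissibility makes it stochastic, with invariant distribution $\pi$. Moreover,
$$H:=P\,M(\varepsilon,G)\,P^{-1}=\pi\mathbf 1^{\top}+\varepsilon G .\tag{5}$$
Squaring (5) gives $M(\varepsilon,G)^2=M(\varepsilon^2,G^2)$.

Admissible matrices are easy to prescribe. Fix a state $o$ with $d(o)\ne0$, and let
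$$V=\{z\in\mathbb R^K:\ \Sigma z=0,\ z(o)=0\}.$$
Then $\mathbb R^K=V\oplus\mathbb Rd\oplus\mathbb R\pi$. Hence **any linear map $V\to V$, together with any choice of $Gd\in V$, determines an admissible $G$**. It is rational when these data, $\pi$ and $d$ are rational.

Let $z\ne0$ satisfy $\Sigma z=0$.

- Call $z$ *balanced* if there are states $a,b$ with $z(a)=-z(b)=\|z\|$, and $|z(j)|\le\frac{19}{20}\|z\|$ for all other $j$. In this case put $\check z=D_aD_bz$.
- Call $z$ *peaked* if there is a state $a$ with $z(a)=\|z\|$, and $|z(j)|\le\frac{19}{20}\|z\|$ for all other $j$.

The next proposition says that, close to the i.i.d. chain, optimal search performs the iteration "delete the two extreme coordinates, then apply $G$".

**Proposition 1.** *Let $G$ be admissible, let $\varepsilon$ satisfy (4), and let $M=M(\varepsilon,G)$. Define*
$$z_1=Gd,\qquad z_{n+1}=G\check z_n .$$
*Suppose that for some $1\le\tau\le\infty$ the vector $z_n$ is balanced for every $n<\tau$, and that $z_\tau$ is peaked if $\tau<\infty$. Then $i(\pi,M)=\tau+1$, and*
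$$v_{n+1}(\pi)-v_n(\pi)=\varepsilon^n\|z_n\|,\qquad 1\le n<\tau+1 .$$
*If $\tau<\infty$, every stochastic matrix close enough to $M$ also has index $\tau+1$.*

*Proof.* Put $\rho_w=Pr_w$. The matrix $P$ commutes with each $D_a$ and with coordinatewise minima. So (2) holds for the vectors $\rho_w$ with $H$ in place of $M$, and the right side of (3) equals $\min\Sigma\rho_w-\min\Sigma D_a\rho_w$.

We use one comparison throughout. If $C>0$ and $f,f'\in[0,C]^K$, then
$$\Sigma f'-\Sigma f\ge\gamma C\quad\Longrightarrow\quad Hf'>Hf .\tag{6}$$
Indeed, by (5) every coordinate of $Hf'-Hf$ is at least $\gamma C\pi_{\min}-\varepsilon\|G\|C$, which is positive by (4).

**Claim.** *For every finite $n\le\tau$, two plans of length $n$ have $\rho_w=\varepsilon^nz_n^+$ and $\rho_w=\varepsilon^nz_n^-$, respectively. For every other plan of length $n$, $\rho_w$ is strictly greater than one of these two vectors.*

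Let $n=1$. By (6) with $C=1$, we have $HP\alpha''<HP\alpha$ for every $\alpha''\in U\setminus\{\alpha,\alpha'\}$. Thus $Pc_1=\max\{HP\alpha,HP\alpha'\}$. Since $HP\alpha-HP\alpha'=Hd=\varepsilon z_1$, we get $\rho_{\alpha'}=\varepsilon z_1^+$ and $\rho_\alpha=\varepsilon z_1^-$. Every other $\rho_{\alpha''}$ is strictly greater than $\rho_\alpha$.

Now assume the claim for $n$, and write $z=\varepsilon^nz_n$. If $\rho_{w'}>\rho_w$, then $HD_j\rho_{w'}>HD_j\rho_w$ for every $j$, because $H$ is strictly positive. It is therefore enough to compare the $2k$ vectors $D_jz^+$ and $D_jz^-$. They lie in $[0,\|z\|]^K$. Since $\Sigma z^+=\Sigma z^-$, their sums are
$$\Sigma D_jz^\pm=\Sigma z^+-z^\pm(j).\tag{7}$$

Suppose that $z$ is balanced, with extreme states $a,b$. The smallest sum in (7) is attained by $D_az^+$ and by $D_bz^-$. Every other sum is larger by at least $\|z\|/20$. By (6), each of the other $2k-2$ vectors has an image under $H$ that is strictly greater than both $HD_az^+$ and $HD_bz^-$. So the minimum in (2) is the minimum of these two images. Their difference is
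$$H(D_az^+-D_bz^-)=H\check z=\varepsilon G\check z=\varepsilon^{n+1}z_{n+1},$$
because $\Sigma\check z=0$. Subtracting the minimum of two vectors from each of them leaves the positive and the negative part of their difference. This proves the claim for $n+1$.

By the claim, (3) and (7), the increment at every finite $n\le\tau$ equals $\varepsilon^n\|z_n\|>0$. This finishes the case $\tau=\infty$.

Let $\tau<\infty$, so that $z=\varepsilon^\tau z_\tau$ is peaked at some state $a$. Now $D_az^+$ alone attains the smallest sum in (7), again with margin $\|z\|/20$. By (6), one plan of length $\tau+1$ has a regret vector strictly smaller than that of every other plan. Its regret vector is therefore $0$, and Lemma 1 gives $i(\pi,M)=\tau+1$.

The regret vector of a fixed plan is continuous in $M$, and there are finitely many plans of each length. The strict inequalities just obtained therefore persist near $M$, and so does the condition $0\notin R_\tau$. Nearby matrices are strictly positive, so Lemma 1 applies to them as well. ∎

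### 4.2 Proof of Theorem 1

Take $\pi$ from Lemma 2. We first write the program as a linear map plus one switched term. We then arrange for deletion to do the switching.

**Step 1: configurations and gates.** Let $e_1,\dots,e_N,f_1,\dots,f_J$ be the standard basis of $\mathbb R^{N+J}$. Write $t_q(x)$ and $y_c(x)$ for the coefficients of $e_q$ and $f_c$ in $x$. If the program is at instruction $q$ and its counters hold $\nu_1,\dots,\nu_J$, its *configuration* is
$$x=e_q+\sum_{c}2^{-\nu_c}f_c .$$

A *gate* $p$ consists of a linear form $\phi_p$ and a vector $b_p\in\mathbb R^{N+J}$. We define the gates and a linear map $L$ as follows.

- Let instruction $q$ change counter $c$ and go to $q'$. Put $\lambda=1/2$ for an addition and $\lambda=2$ for a subtraction. The instruction has one gate,
$$\phi=4t_q+y_c,\qquad b=(\lambda-1)f_c,$$
and we set $Le_q=e_{q'}-4(\lambda-1)f_c$.
- Let instruction $q$ test counter $c$, with destinations $q_0,q_1$. The instruction has two gates,
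$$\phi=4t_q+y_c,\quad b=\tfrac15e_{q_0},\qquad\text{and}\qquad \phi=4t_q+\tfrac34\sum_{r=1}^N t_r,\quad b=\tfrac4{19}e_{q_1},$$
and we set $Le_q=0$.
- We set $Le_N=0$, and $Lf_c=f_c$ for every $c$.

There are at most $2(N-1)$ gates.

Let $x$ be a configuration at an instruction $q\ne N$. We claim that some gate $p$ satisfies
$$4<\phi_p(x)\le5,\qquad 0\le\phi_{p'}(x)\le\tfrac{19}{20}\phi_p(x)\quad\text{for all }p'\ne p,\tag{8}$$
and that the next configuration is
$$Lx+\phi_p(x)\,b_p .\tag{9}$$

The gates of instructions other than $q$ take values in $[0,1]$ at $x$. There are three cases.

1. Instruction $q$ changes counter $c$. Its gate has value $4+y_c(x)$. In (9) the terms $\pm4(\lambda-1)f_c$ cancel, $e_q$ is replaced by $e_{q'}$, and $y_c$ is multiplied by $\lambda$.
2. Instruction $q$ tests a counter that is zero. Its gates have values $5$ and $19/4$. The first is the largest, and (9) replaces $e_q$ by $e_{q_0}$.
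3. Instruction $q$ tests a positive counter. Its first gate has value at most $9/2$ and its second has value $19/4$. The second is the largest, and (9) replaces $e_q$ by $e_{q_1}$.

In each case (8) holds and (9) is the next configuration.

**Step 2: placing configurations on the states.** Let $\phi(x)$ be the list of all gate values. Define a linear map $Z:\mathbb R^{N+J}\to V$ by writing the list
$$x,\quad\phi(x),\quad -x,\quad-\phi(x),\quad 4t_N(x),\ -2t_N(x),\ -2t_N(x)$$
on distinct states other than $o$, and $0$ on all remaining states. The list sums to zero. Its length is at most $2(3N+J-2)+3\le k-1$, so there is enough room.

Let $x$ be a configuration at an instruction $q\neq N$. The last three entries vanish, and the entries of $x$ lie in $[0,1]$. By (8), $Z(x)$ is balanced, and its extreme coordinates are the two entries $\pm\phi_p(x)$.

If instead $x$ is at instruction $N$, all gate values lie in $[0,1]$. Then $Z(x)$ is peaked, with norm $4$.

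**Step 3: the matrix.** For $z\in V$, let $\xi(z)$ be the block of $z$ on the states that carry $x$ in the list above. Let $\omega(z)$ be its block on the states that carry $\phi(x)$. For $\theta\in[0,1]$, let $G_\theta$ be the admissible matrix determined by
$$G_\theta z=Z\Big(L\xi(z)+\sum_{p'}\big[\phi_{p'}(\xi(z))-\omega_{p'}(z)\big]\,b_{p'}\Big),\qquad z\in V,$$
$$G_\theta d=Z\Big(e_1+\theta f_1+\sum_{c\ge2}f_c\Big).$$

Let $x$ be a configuration at an instruction other than $N$, let $p$ be the gate in (8), and put $z=Z(x)$. Then $\check z\in V$ and $\xi(\check z)=x$. The block $\omega(\check z)$ is $\phi(x)$ with entry $p$ replaced by $0$. So every bracket in the formula for $G_\theta\check z$ vanishes except the one for $p$, and
$$G_\theta\check z=Z\big(Lx+\phi_p(x)b_p\big).$$
By (9), this is the image under $Z$ of the next configuration.

For $\theta=2^{-s}$, the vector $G_\theta d$ is the image of the initial configuration on input $s$. Hence the sequence $(z_n)$ of Proposition 1 lists the images of the successive configurations, and the hypothesis of the proposition holds with $\tau=T(s)+1$. Moreover, $4\le\|z_n\|\le5$.

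**Step 4: conclusion.** The matrix $G_\theta$ is affine in $\theta$, and $G_0,G_1$ are rational. Choose a rational $\varepsilon\in(0,1)$ with
$$\varepsilon\max\{\|G_0\|,\|G_1\|\}<\pi_{\min}\min\{\gamma,\delta\}.$$
Then (4) holds for every $G_\theta$. The matrices $M_0=M(\varepsilon,G_0)$ and $M_1=M(\varepsilon,G_1)$ are entrywise within $\delta$ of $\Pi$, and
$$M(\varepsilon,G_\theta)=(1-\theta)M_0+\theta M_1 .$$
Proposition 1 gives (a), (b) and (c). ∎

The optimal strategy displays the computation. By (7), for $n\le T(s)$ the optimal first queries in the $(n+1)$-stage problem are exactly the two states that carry the gate used at step $n$ of the program.

### 4.3 Proof of Corollary 1

If a decision is dominant, it is optimal whatever has been observed, so $v_n(\pi)$ is constant.

Otherwise, fix a program whose halting set $W$ is undecidable, and put $k_0=6N+2J$. The matrix in Theorem 1 is computable from $s$, and its index is finite exactly when $s\in W$. So finiteness is undecidable.

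A computable bound on finite indices would decide finiteness, since we could compute $R_n$ up to that bound and apply Lemma 1.

Finally, a semialgebraic set meets the segment $[M_0,M_1]$ in finitely many points and intervals. If the matrices of finite index formed such a set, $W$ would be finite or cofinite. ∎

### 4.4 Proof of Theorem 2

Put $y_n(i)=\pi_ix_n(i)$. If $x_n$ is non-negative and non-increasing in $i$, then so is $y_n$, and by (1) so is $x_{n+1}$. Hence all these vectors are non-negative and non-increasing.

Let $x_n^*$ be $x_n$ with its first $n$ coordinates replaced by $0$. We prove two statements by induction on $n=0,\dots,k$.

- **(A)** The plan $(n,n-1,\dots,1)$ has regret vector $x_n^*$.
- **(B)** Every $r\in R_n$ satisfies $r\ge x_n$ outside some set of at most $n$ states.

Both hold for $n=0$, where $R_0=\{\mathbf 1\}$. Assume them for some $n<k$, and put
$$S=\sum_{j>n+1}y_n(j),\qquad h(i)=\min\Big\{\beta x_n(i),\ (1-\beta)\big(y_n(n+1)-y_n(i)\big)^+\Big\}.$$
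Then (1) reads $x_{n+1}=\beta x_n-h$, and $h(i)=0$ for $i\le n+1$.

Let $f=D_ar$ with $r\in R_n$. By (B), $f\ge x_n$ outside a set $W$ of at most $n+1$ states. Since $f\ge0$ and $y_n$ is non-increasing,
$$\pi\cdot f\ge S,\qquad\text{and}\qquad \pi\cdot f\ge S+\big(y_n(n+1)-y_n(i)\big)^+\ \text{ for every }i\in W .\tag{10}$$
For the second inequality with $i>n+1$, note that the sum of $y_n$ over $W$ is at most $y_n(i)+y_n(1)+\dots+y_n(n)$.

We have $Mf=\beta f+(1-\beta)(\pi\cdot f)\mathbf 1$. Treating the cases $i\in W$ and $i\notin W$ separately, (10) gives
$$(Mf)(i)\ge(1-\beta)S+h(i)\qquad\text{for every }i .$$
This bound is attained in every coordinate. For $i\le n+1$, take $f=D_{n+1}x_n^*$. For $i>n+1$, the choices $f=D_{n+1}x_n^*$ and $f=D_ix_n^*$ give the two terms in the definition of $h(i)$.

So the minimum in (2) is $(1-\beta)S\,\mathbf 1+h$, and the regret vector generated by $f$ is
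$$\beta f-h+(1-\beta)(\pi\cdot f-S)\mathbf 1 .$$
Outside $W$ this is at least $\beta x_n-h=x_{n+1}$, which proves (B). For $f=D_{n+1}x_n^*$ it equals $x_{n+1}^*$, which proves (A).

By (A) and (B),
$$\min_{r\in R_n}\pi\cdot r=\sum_{j>n}y_n(j),$$
and the plan in (A) attains this minimum. That plan is therefore optimal at $\pi$. By (10) and (A), $\min_{a,r}\pi\cdot D_ar=S$. Hence (3) gives the increment $y_n(n+1)$.

Finally, $x_k^*=0$, so $i(\pi,M)\le k$ by Lemma 1. ∎

### 4.5 Proof of Theorem 3

Let $r=r_w$, let $b\in K$, and put $r'=r_{bw}$. Let $a$ maximize $r$ over $K\setminus\{b\}$. The minimum in (2) lies between $0$ and $MD_ar$. Therefore, for every $i$,
$$M_{ia}\,r(a)-M_{ib}\,r(b)\ \le\ r'(i)\ \le\ r(a).\tag{11}$$

(a) A decision $\alpha\in U$ is optimal for $m_i$ exactly when $r_\alpha(i)=0$. Also, if a decision outside $U$ is optimal for a set of rows, then so is some decision in $U$.

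If some $r\in R_1$ has at most one positive coordinate, deleting that coordinate shows that $0\in R_2$.

Otherwise every $r\in R_1$ has at least two positive coordinates. This property passes from $r$ to $r'$. Indeed, it gives $r(a)>0$, and then (11) gives $r'(i)>0$ at each state $i$ with $M_{ia}>0=M_{ib}$. So $0\notin R_n$ for every $n$.

(b) Let $\sigma(r)$ be the second largest coordinate of $r$, counted with multiplicity. The hypothesis forces $\eta\le1$. We show that every $r\in R_n$ satisfies
$$\sigma(r)\ge\eta\|r\|\qquad\text{and}\qquad\sigma(r)\ge\eta^n .$$
This holds for $R_0=\{\mathbf 1\}$.

If it holds for $r$, then $r(a)\ge\sigma(r)\ge\eta\,r(b)$. By (11) and the hypothesis, two coordinates of $r'$ are at least $\eta\,r(a)$, while $\|r'\|\le r(a)$. Both inequalities follow for $r'$.

Now take a minimizer of $\pi\cdot r$ in $R_n$ and delete its largest coordinate. By (3), the increment is at least $\pi_{\min}\eta^n$. ∎

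### 4.6 Proof of Theorem 4

Use the notation of Subsection 4.1. On four states other than $o$, and with zeros elsewhere, put
$$z=(2,-2,1,-1),\qquad\check z=(0,0,1,-1),\qquad t=(2,-1,-1,0).$$
These are linearly independent elements of $V$. The vector $z$ is balanced and $t$ is peaked. Below, $\varepsilon$ is small enough for (4) to hold in every application.

Choose an admissible $G$ with
$$Gd=t,\qquad Gt=Gz=G\check z=z,$$
and let $M=M(\varepsilon,G)$. The sequence of Proposition 1 starts with the peaked vector $t$, so $i(\pi,M)=2$. On the other hand, $M^2=M(\varepsilon^2,G^2)$ and $G^2d=G^2\check z=z$. The sequence for $G^2$ is constantly $z$, so $i(\pi,M^2)=\infty$.

Next choose an admissible $G'$ with
$$G'd=G'\check z=z,\qquad G'z=0,$$
and with $G'=0$ on a complement of $\operatorname{span}\{z,\check z\}$ in $V$. Let $M'=M(\varepsilon,G')$. The sequence for $G'$ is constantly $z$, so $i(\pi,M')=\infty$. The range of $G'$ is $\mathbb Rz$, so $G'^{\,2}=0$ and $M'^{\,2}=\Pi$. This is an i.i.d. chain, whose index is $1$. ∎

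## 5. Discussion and Open Problems

The results leave three natural directions.

- *Few states.* We made no attempt to minimize $k_0$. For $k=2$ the index is at most $2$ [9]. Is finiteness decidable for $k=3$?
- *Reversible chains.* Homothetic chains are reversible, but our construction does not provide reversible chains. Is finiteness decidable in that class?
- *Typical positive chains.* The chains of infinite index in Theorem 1 rely on an exact tie between two plans at every horizon. Those near the separating chains of Theorem 3 need no tie. For the matching utility and large $k$, both finite and infinite indices occur on open sets. We do not know which has the larger Lebesgue measure as $k\to\infty$.

## Appendix. Proof of Lemma 2

Call a distribution $q$ of full support *regular* if the numbers $q\cdot\alpha$, $\alpha\in U$, are distinct. The regular distributions form an open dense subset of the simplex. If they all had the same maximizer, then by continuity it would be optimal at every point mass, and hence dominant. So there are two nonempty open sets $O,O'$ of regular distributions on which the maximizers are constant and different.

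Let $d_1,d_2$ be linearly independent differences of elements of $U$. A segment $[q,q']$ can contain a point orthogonal to both only if
$$(q\cdot d_1)(q'\cdot d_2)-(q\cdot d_2)(q'\cdot d_1)=0 .$$
The left side is a nonzero bilinear form, so it does not vanish identically on any open set of pairs of distributions. There are finitely many pairs $d_1,d_2$. We can therefore choose rational $q\in O$ and $q'\in O'$ at which none of these forms vanishes.

The maximizer changes along $[q,q']$, so some point $\pi$ of the segment has at least two maximizers. All differences of these maximizers are orthogonal to $\pi$. By the choice of $q$ and $q'$, they are proportional to one another. The maximizers thus lie on a line, and since they are extreme points there are exactly two, $\alpha$ and $\alpha'$.

Since $q$ is regular, $\pi$ is the only point of the segment with $\pi\cdot(\alpha-\alpha')=0$. It is therefore rational when $u$ is. ∎
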